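# The reaction time of oscillating Brownian motion: $n^{5/4}$-consistency and the minimax rate below the sampling step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volatility of oscillating Brownian motion switches at the instant the path crosses a level $\rho$. We let it switch with an unknown delay $d$ and ask how accurately $d$ can be recovered from $n$ equidistant observations on $[0,1]$. The minimax rate is $n^{-1/2}d^{3/4}$ for delays between $n^{-2}$ and the sampling step, and $n^{-5/4}$ for longer delays, including fixed ones. The bounds match up to constants, except at the transition $d=n^{-1+o(1)}$, where the exponents match. A single estimator attains both rates without knowing $\rho$. The observations are not Markovian and their likelihood is not explicit. Short delays are analyzed through a renewal structure in the long excursions. For long delays, a random time change turns a perturbation of $d$ into a drift.

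## 1. Introduction

Let $X$ solve the stochastic delay equation
$$dX_t=\sigma(X_{t-d}-\rho)\,dW_t,\qquad X_t=x_0\ \text{ for } t\le0, \tag{1.1}$$
where $W$ is a standard Brownian motion and
$$\sigma(x)=\begin{cases}\alpha,&x<0,\\ \beta,&x\ge0.\end{cases}$$
The numbers $0<\alpha<\beta$ are known; the case $\alpha>\beta$ follows by reflection. For $d>0$, the equation is solved successively on $[0,d],[d,2d],\dots$. For $d=0$, it has a unique strong solution by Le Gall (1984), the oscillating Brownian motion (OBM) of Keilson and Wellner (1978). We observe $X_{k/n}$, $k=0,\dots,n$.

The statistical theory of OBM assumes an instantaneous reaction, that is, $d=0$. Lejay and Pigato (2018) estimate $\alpha$ and $\beta$. Brutsche and Rohde (2025) show that the maximum likelihood estimator of $\rho$, which they call the level of self-organized criticality, is $n$-consistent with a Poisson-type limit. Brutsche, Hahn and Rohde (2026) extend this to unknown volatilities and growing horizons. The rate $n$ is much finer than a typical increment, and it comes from a jump of the transition density at $\rho$. Any positive delay removes that jump. This raises the question of what the data reveal about the delay itself.

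An integer delay is part of the threshold autoregressive model (Chan, 1993), and Mota and Esquível (2014) propose a continuous-time price model with a threshold and a delay. Delays in the drift are estimated by Küchler and Kutoyants (2000) and Kutoyants (2020). The closest high-frequency results concern the lag between two correlated processes. Hoffmann, Rosenbaum and Yoshida (2013) estimate it essentially to the sampling step, and Koike (2016) finds the rate $n^{-3/2}$ for a small lag between two Brownian motions. That experiment is Gaussian, and all its increments are informative. In (1.1), only the visits to $\rho$ are informative, and each visit feeds back into later ones. We know of no published rate for estimating $d$ in this situation.

Put $\bar d=(d\wedge n^{-1})\vee n^{-2}$ and
$$r_n(d)=n^{-1/2}\,\bar d^{\,3/4},\qquad s_n(d)=n^{-1/2}\,\bar d^{\,1/4}.$$
Fix a compact set $\mathcal R\subset\mathbb R\setminus\{x_0\}$ and any $\gamma\in(0,1)$, and let
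$$\mathcal D_n=\big[0,\,n^{-1}(\log n)^{-2}\big]\ \cup\ \big[n^{-\gamma},\,1/2\big].$$
Delays in the first interval are called *short*, and those in the second *long*. Let $L=L^\rho_{1/2}(X)$ be the local time at $\rho$ up to time $1/2$. Almost surely, $L>0$ if and only if $X$ reaches $\rho$ before time $1/2$. The probability $p(\rho)>0$ of this event does not depend on $d$.

**Theorem 1.1.**

*(i) For every $\epsilon>0$ there are estimators $(\hat\rho_n,\hat d_n)$ and $K<\infty$ such that*
$$\limsup_{n\to\infty}\sup_{\rho\in\mathcal R,\ d\in\mathcal D_n}\mathbb P_{\rho,d}\left(\frac{|\hat d_n-d|}{r_n(d)}+\frac{|\hat\rho_n-\rho|}{s_n(d)}>K,\ L>0\right)\le\epsilon.$$

*(ii) Let $\rho\in\mathcal R$ be known, $D_n\ge n^{-2}$ and $[D_n/2,D_n]\subset\mathcal D_n$. Then, with the infimum over all estimators,*
$$\lim_{\kappa\searrow0}\ \liminf_{n\to\infty}\ \inf_{\hat d_n}\ \sup_{d\in[D_n/2,D_n]}\mathbb P_{\rho,d}\big(|\hat d_n-d|\ge\kappa r_n(d),\ L>0\big)\ge\frac{p(\rho)}2.$$

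**Statistical consequence.** For short delays, the fourth root $d^{1/4}$ is estimated at the parametric rate $n^{-1/2}$. A delay of order $n^{-3/2}$, for example, is $\sqrt n$ times shorter than the sampling step and is still recovered with relative error $n^{-1/8}$. For long delays, the optimal error $n^{-5/4}$ does not depend on $d$. Ignorance of the level does not affect either rate.

Two limitations should be noted. For $D_n=n^{-1+o(1)}$ outside $\mathcal D_n$, we obtain the rate only as $n^{-5/4+o(1)}$ (Remark 2.2). The rate $s_n(d)$ for the level, which runs from $n^{-1}$ to $n^{-3/4}$, is proved only as an upper bound.

**Overview of the proof.** The theorem rests on two propositions. We write $P^n_d$ for the law of the observations at a fixed $\rho\in\mathcal R$, and $\|\cdot\|$ for total variation distance.

**Proposition 1.2.** *For every $\eta>0$, Theorem 1.1(i) holds with $\{L\ge\eta\}$ in place of $\{L>0\}$.*

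**Proposition 1.3.** *There are $C<\infty$ and $J=J(\gamma)\in\mathbb N$ such that the following bounds hold, with $o(1)$ uniform in $d,d'$.*

*(a) If $d>0$ is short and $d/4\le d'\le d$, then $\|P^n_d-P^n_{d'}\|\le C\,n^{1/2}d^{-3/4}(d-d')+o(1)$.*

*(b) If $d$ is long, $nd\in\mathbb Z+\frac1{J+1}$ and $d\le d'\le d+n^{-5/4}$, then $\|P^n_d-P^n_{d'}\|\le C\,n^{5/4}(d'-d)+o(1)$.*

The two regimes draw on different information. A short delay spreads the jump of the occupation density over a layer of width $\sqrt d$, which contains about $n\sqrt d$ observations. We read this width from a second difference of the Legendre transform of the empirical distribution function. The functional is related to the jump location problem of Chernoff and Rubin (1956) and to the excess mass of Müller and Sawitzki (1991). For a long delay, each of about $\sqrt n$ observed crossings is followed by a switch in volatility that can be timed to order $1/n$. Averaging gives $n^{-5/4}$.

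The lower bounds face a common obstacle: a small change of $d$ moves a fractal set of switching times, which in turn moves the next one. For short delays, we represent the change as a Brownian dilation. We keep the clusters of short excursions fixed and stretch three time intervals per sampling step, and the leading terms of the resulting score cancel. For long delays, we construct a time change that fixes the sampling times and moves each switch back to its original position. Girsanov's theorem then applies, through the classical link between time-changed Brownian motion and linear drifts (Doob, 1949).

Section 2 derives the theorem from the propositions. Section 3 develops the renewal structure and a local limit theorem. Propositions 1.2 and 1.3 are proved in Sections 4 and 5.

## 2. Proof of Theorem 1.1

**Preliminaries.** Constants $c,C>0$, and those implicit in $\lesssim$, do not depend on $n$, $\rho\in\mathcal R$ or $d$. Let $(\mathcal F_t)$ be the filtration of $W$. We often use the following consequence of (1.1).

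**(G)** *Given $\mathcal F_s$, the process $(X_{s+u})_{0\le u\le d}$ is a Gaussian martingale whose variance rate is $\mathcal F_s$-measurable and lies in $[\alpha^2,\beta^2]$.*

**Lemma 2.1.** *The following hold uniformly in $\rho\in\mathcal R$ and $d\ge0$.*

*(a) For $x\in\mathbb R$ and fixed $c>0$, $\mathbb E\sum_{k\le n}e^{-cn(X_{k/n}-x)^2}\lesssim\sqrt n$. The expected number of sampling intervals during which $X$ comes within $n^{-1/2}$ of $x$ is also $\lesssim\sqrt n$.*

*(b) There is $c_0>0$ with $\mathbb P(\pm(X_{t+s}-X_t)\ge c_0\sqrt s\mid\mathcal F_t)\ge c_0$ for $t\ge0$, $s>0$ and either sign.*

*(c) Let $I_n$ be deterministic intervals of length $a/\sqrt n$ whose distance from $\rho$ tends to zero. Then*
$$\#\{k\le n/2:X_{k/n}\in I_n\}\ge\sqrt n\,(aL/\beta^2-R_n),$$
*where $R_n\ge0$ and $\limsup_n\mathbb ER_n\le C$, with $C$ independent of $a$.*

*(d) $\mathbb P(0<L<\eta)\to0$ as $\eta\searrow0$.*

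*Proof.* Tanaka's formula gives $\mathbb EL^x_1\le\beta$ and, for $|x-y|\le1$, $\mathbb E|L^x_{1/2}-L^y_{1/2}|\lesssim|x-y|^{1/2}$.

(a) If $|X_{k/n}-x|\le n^{-1/2}$, then with conditional probability at least $1/2$ the path stays within $Cn^{-1/2}$ of $x$ during the next sampling interval. By the occupation times formula, the expected number of such $k$ is $\lesssim\sqrt n$. Summing over translates of $x$ proves the first claim. The second follows from the exponential martingale inequality.

(b) The increment is conditionally centered, with second moment at least $\alpha^2s$ and fourth moment at most $Cs^2$. Its positive and negative parts therefore have mean at least $c\sqrt s$. Apply the Paley–Zygmund inequality.

(c) The quantity $n\int_0^{1/2}\mathbf 1_{I_n}(X_t)dt$ is at least $n\beta^{-2}\int_{I_n}L^x_{1/2}\,dx$. It is at most the count in question plus the number of sampling intervals in which $X$ hits an endpoint of $I_n$. Now use (a).

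(d) The hitting time of $\rho$ has a bounded density on $[1/4,1/2]$. If it precedes $1/2-\tau$, then by the Dambis–Dubins–Schwarz theorem, $L$ dominates a Brownian local time at time $\alpha^2\tau$. Hence $\mathbb P(0<L<\eta)\lesssim\tau+\eta/\sqrt\tau$ for every $\tau\le1/4$. ∎

*Proof of Theorem 1.1.* Part (i) follows from Proposition 1.2 and Lemma 2.1(d).

For (ii), let $\kappa\le1/4$. By Proposition 1.3, there are $d,d'\in[D_n/2,D_n]$ with
$$|d-d'|=2\kappa r_n(D_n),\qquad\|P^n_d-P^n_{d'}\|\le C\kappa+o(1).$$
In the long case, the arithmetic condition can be met because $nD_n\to\infty$. Let $A_n$ be the event that $\rho$ lies strictly between $x_0$ and $X_{k/n}$ for some $k\le n/2$. Then $A_n\subset\{L>0\}$ almost surely, and $P^n_d(A_n)\to p(\rho)$ by Lemma 2.1(c) and (d). Since $r_n$ is nondecreasing, every estimator satisfies
$$P^n_d\big(|\hat d_n-d|\ge\kappa r_n(d),A_n\big)+P^n_{d'}\big(|\hat d_n-d'|\ge\kappa r_n(d'),A_n\big)\ge P^n_d(A_n)-C\kappa-o(1).$$
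This proves (ii). ∎

**Remark 2.2.** Let $D_n=n^{-1+o(1)}$, $\delta>0$ and $q=\lceil n^\delta\rceil$. Keeping only every $q$-th observation makes the delays in $[D_n/2,D_n]$ short. After rescaling the horizon to one, (i) gives the upper bound $n^{-5/4+\delta/2+o(1)}$. Refining the grid by the factor $q$ adds information and makes these delays long for a suitable $\gamma$, so (ii) gives the lower bound $n^{-5(1+\delta)/4}$. As $\delta$ is arbitrary, the minimax rate is $n^{-5/4+o(1)}$.

## 3. The delayed process and its fundamental properties

For $d=w^2>0$, we have $X_t-\rho=wY_{t/w^2}$, where $Y$ solves (1.1) with level zero and delay one. Its *memory* is $\omega_t=(\operatorname{sgn}Y_{t+r})_{r\in[-1,0]}\in L^1([-1,0])$. The state $\xi_t=(Y_t,\omega_t)$ is strong Markov, because the future is constructed step by step from the state and the future increments of $W$. We write $\mathbb P_\xi$ for the law started at $\xi=(x,\omega)$. In this section, $L_t$ is the local time of $Y$ at zero.

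### 3.1. Excursions and renewals

Let
$$h(y,v)=\frac{|y|}{\sqrt{2\pi v^3}}\,e^{-y^2/(2v)}$$
be the Brownian first passage density, and let $k(x,y;v)$ be the transition density of Brownian motion killed at zero. Recall that
$$\int_0^th(y,u)(t-u)^{-1/2}du=t^{-1/2}e^{-y^2/(2t)}. \tag{3.1}$$

Put $\sigma_-=\alpha$ and $\sigma_+=\beta$. If $Y$ has memory $\omega$ and then keeps the sign $j$ for a time $u$, it accumulates the quadratic variation
$$v_{\omega,j}(u)=\int_0^{u\wedge1}\sigma^2_{\omega(r-1)}\,dr+\sigma_j^2(u-1)_+ .$$
Its new memory $\omega^{j,u}$ depends on $u$ only through $u\wedge1$. For $u\ge1$,
$$v_{\omega,j}(u)=\sigma_j^2(u-\delta),\qquad\delta=\delta(\omega,j)\in[1-\beta^2/\alpha^2,\ 1-\alpha^2/\beta^2], \tag{3.2}$$
and $\delta=0$ if $\omega\equiv j$.

Writing $Y$ as a time-changed Brownian motion gives two facts.

- Under $\mathbb P_\xi$ with $x\ne0$, the first zero $\zeta$ has density $p_\xi(a)=v'(a)h(x,v(a))$, where $v=v_{\omega,\operatorname{sgn}x}$. On $\{\zeta>t\}$, the position $Y_t$ has density $k(x,y;v(t))$.
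- By the compensation formula for Brownian excursions (Revuz and Yor, 1999, Chapter XII), excursions that start in $ds$ and are located in $dy$ at age $u$ have the predictable intensity
$$dL_s\ h\big(y,v_{\omega_s,\operatorname{sgn}y}(u)\big)\,dy. \tag{3.3}$$

Excursions that outlast a given duration are familiar from Parisian options (Chesney, Jeanblanc-Picqué and Yor, 1997). Here they erase the memory. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Independently mark each excursion of length $\ell$ with probability $\chi(\ell)$. The end of a marked excursion of sign $j$ is a *renewal of type $j$*. At such a time the state is $o_j=(0,\omega\equiv j)$.

For any initial state $o$ with position zero, let $T$ be the first renewal and define
$$\mu_o(ds,d\omega)=\mathbb E_o\big[\mathbf 1\{s<T,\ \omega_s\in d\omega\}\,dL_s\big],\qquad\mu_j=\mu_{o_j}.$$
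Its total mass $|\mu_o|$ is positive. Call a time interval *busy* if it contains no zero-free subinterval of length two.

**Lemma 3.1.** *Uniformly in $\xi$ and $o$, $\mathbb P_\xi([0,t]\text{ is busy})\lesssim e^{-ct}$ and $\mu_o(s\ge t)\lesssim e^{-ct}$.*

*Proof.* By (G), $\mathbb P_\xi(|Y_1|\ge2\beta)\ge c$. On this event, Doob's inequality shows that $[1,3]$ is zero-free with conditional probability at least $1/2$. The Markov property gives the first bound. If $s<T$ is a zero, then $[0,s]$ is busy. Hence $\mu_o(t\le s\le t+1)\le\beta\,\mathbb P_o([0,t]\text{ is busy})$. ∎

**Lemma 3.2.** *Under $\mathbb P_o$, the mean measure of the renewals of type $j$ has a bounded $C^1$ density $u_{o,j}$. There are $c_\pm>0$ such that, uniformly in $o$ and $t\ge1$,*
$$u_{o,j}(t)=c_jt^{-1/2}+O(t^{-3/2}),\qquad u'_{o,j}(t)=-\tfrac12c_jt^{-3/2}+O(t^{-5/2}).$$

*Proof.* By (3.3), excursions of sign $j$ survive to age $\ell$ with intensity $(2\pi v_{\omega,j}(\ell))^{-1/2}$. The first renewal therefore has type $j$ with subdensity
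$$f_{o,j}(t)=\int\nu_{\omega,j}(t-s)\,\mu_o(ds,d\omega),\qquad\nu_{\omega,j}(\ell)=\frac{\chi(\ell)}{\sqrt{8\pi}\,\sigma_j}(\ell-\delta)^{-3/2}.$$
Since $\int_0^\infty(1-e^{-\lambda r})r^{-3/2}dr=2\sqrt{\pi\lambda}$, the Laplace transform $\hat\nu_{\omega,j}(\lambda)$ equals $-e^{-\delta\lambda}\sqrt{\lambda/2}/\sigma_j$ plus an entire function. Integrate by parts three times and rotate the part $[2,\infty)$ of the contour to a vertical ray. This shows $\hat\nu_{\omega,j}(\lambda)=O(|\lambda|^{-3})$ for $\operatorname{Re}\lambda\ge-1$, off the negative axis. All bounds are uniform in $\omega$.

By Lemma 3.1, $\hat f_{o,j}$ extends analytically to $\{\operatorname{Re}\lambda>-c\}\setminus(-\infty,0]$ with the same decay. Near the origin, it is a bounded analytic function of $z=\sqrt\lambda$. Its $z$-derivative at zero is $-|\mu_o|/(\sqrt2\sigma_j)<0$.

Let $F=(\hat f_{o_i,j})_{i,j}$. The Laplace transforms of the renewal measures form the row vector $\hat u_o=\hat f_o(I-F)^{-1}$. The matrix $F(0)$ is stochastic with positive entries. Thus both rows of the adjugate of $I-F(0)$ equal the same positive multiple of its stationary law. It follows that $\det(I-F)$ has a simple zero at $z=0$. Since the entries of $\hat f_o(0)$ sum to one,
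$$\hat u_{o,j}=\sqrt\pi\,c_j/z+(\text{a bounded analytic function of }z)$$
near the origin, with $c_j>0$ independent of $o$.

For $\operatorname{Re}\lambda\ge0$, $\lambda\ne0$, we have $|F_{ij}(\lambda)|<F_{ij}(0)$, so $I-F$ is invertible. By continuity and decay, $\hat u_o$ is analytic in a slit half-plane $\{\operatorname{Re}\lambda>-2c'\}\setminus(-\infty,0]$, and is $O(|\lambda|^{-3})$ at infinity. Laplace inversion gives a $C^1$ density, bounded on $[0,1]$ uniformly in $o$.

For $t\ge1$, move the inversion contour to $\operatorname{Re}\lambda=-c'$ together with both sides of $[-c',0]$. The vertical parts are exponentially small. The term in $1/z$ contributes $c_jt^{-1/2}$, up to an exponentially small error. The remainder has a jump of order $|\lambda|^{1/2}$ across the slit and contributes $O(t^{-3/2})$. Differentiation in $t$ inserts a factor $\lambda$, which gives the second expansion. ∎

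Fix $t>0$. Under $\mathbb P_o$, let $g$ be the last renewal before $t$, with $g=0$ if there is none. Let $g+s$ be the last zero before $t$, let $\omega$ be the memory at that zero, and put $b=t-g-s$. By the strong Markov property and (3.3), the law of $(g,s,\omega,Y_t)$ is
$$\Big[\delta_0(dg)\,\mu_o(ds,d\omega)+\sum_ju_{o,j}(g)\,dg\ \mu_j(ds,d\omega)\Big]\,h\big(y,v_{\omega,\operatorname{sgn}y}(b)\big)\mathbf 1_{\{b>0\}}\,dy. \tag{3.4}$$

### 3.2. A local limit theorem

**Proposition 3.3.** *There is a measure $\Pi$ on the state space such that, for $t>0$, $\xi=(x,\omega)$ and measurable $G$ with $|G(y,\omega')|\le f(y)$,*
$$|\mathbb E_\xi G(\xi_t)|\lesssim t^{-1/2}\int f,\qquad\big|\mathbb E_\xi G(\xi_t)-t^{-1/2}\Pi(G)\big|\lesssim t^{-3/2}\int(1+x^2+y^2)f(y)\,dy.$$
*The first marginal of $\Pi$ is $c_*m(y)dy$, where $c_*>0$, the function $m$ is Lipschitz, $\beta^{-2}\le m\le\alpha^{-2}$ and $|m(y)-\sigma(y)^{-2}|\lesssim e^{-cy^2}$.*

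*Proof.* Write $G=f\theta$ with $|\theta|\le1$, and let $q_t(\xi,y)$ be the density of $\mathbb E_\xi[\theta(\xi_t);Y_t\in dy]$. For $y\neq0$ and $j=\operatorname{sgn}y$, put
$$\psi_\omega(u)=\theta(y,\omega^{j,u})\,h(y,v_{\omega,j}(u)),\qquad R_t=t^{-1/2}\wedge(1+y^2)t^{-3/2}.$$
Since $|\psi_\omega(u)|\lesssim h(y,\beta^2u)$,
$$\int|\psi_\omega|\lesssim1,\qquad|\psi_\omega(u)|\lesssim\frac1u\wedge\frac{|y|}{u^{3/2}},\qquad\int_0^t\frac{|\psi_\omega(u)|}{\sqrt{t-u}}\,du\lesssim t^{-1/2}. \tag{3.5}$$
Moreover,
$$\int_0^t\frac{\psi_\omega(u)}{\sqrt{t-u}}\,du=t^{-1/2}\int\psi_\omega+O(R_t). \tag{3.6}$$
For $t\le2$, this follows from (3.5). For $t>2$, use (3.2) to write $\psi_\omega$ as a bounded multiple of $h(y,\sigma_j^2(u-\delta))\mathbf 1_{\{u>\delta\}}$ plus a function supported in $[\delta\wedge0,1]$ with bounded $L^1$ norm. Apply (3.1) to the first part and $(t-u)^{-1/2}=t^{-1/2}+O(t^{-3/2})$ to the second.

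*Start at position zero.* By Lemma 3.2, $|u_{o,j}(t)-c_jt^{-1/2}|\lesssim t^{-1/2}\wedge t^{-3/2}$. Splitting convolutions at $t/2$ and using (3.5) and (3.6), we find
$$u_{o,j}*\psi_\omega(t)=c_jt^{-1/2}\int\psi_\omega+O(R_t),\qquad|u_{o,j}*\psi_\omega|\lesssim1.$$
Insert this into (3.4). By Lemma 3.1, the part $g>0$ contributes $t^{-1/2}m_\theta(y)+O(R_t)$ for $t\ge2$, where
$$m_\theta(y)=\sum_ic_i\int\mu_i(ds,d\omega)\int_0^\infty\psi_\omega(u)\,du.$$
The part $g=0$, $s\le t/2$ is $O(R_t)$ by (3.5). On the remaining part, $[0,t/2]$ is busy. This event is known at time $t-1$, so by (G) it contributes a density $O(e^{-ct})$. Hence
$$q_t(o,y)=t^{-1/2}m_\theta(y)+O(R_t).$$
For $t\le2$, the same holds directly by (G).

*General start.* Conditioning at $\zeta$ gives
$$q_t(\xi,y)=O\big(k(x,y;v(t))\big)+\int_0^tp_\xi(a)\big[(t-a)^{-1/2}m_\theta(y)+O(R_{t-a})\big]da.$$
The probability density $p_\xi$ satisfies (3.5) and (3.6) with $x$ in place of $y$, by the same proof. Furthermore,
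$$k(x,y;v(t))\lesssim t^{-1/2}\wedge|xy|t^{-3/2},\qquad\int_0^tR_u\,du\lesssim\sqrt t\wedge(1+|y|).$$
Splitting the error integral at $t/2$ proves both inequalities, with $\Pi(G)=\int fm_\theta$. The formula for $m_\theta$ shows that $\Pi$ is a measure.

*Properties of $m$.* Take $\theta=1$, $c_*=\sum_ic_i|\mu_i|$ and $m=m_1/c_*$. The function $h(y,\cdot)$ is a probability density. The derivative $v'_{\omega,j}$ lies in $[\alpha^2,\beta^2]$ and equals $\sigma(y)^2$ once $v_{\omega,j}>\beta^2$. Substituting $v=v_{\omega,j}(u)$ gives the stated bounds on $m$. Finally, (G) and the first inequality show that the functions $\sqrt t\,q_t(\xi,\cdot)$, $t\ge2$, have a common Lipschitz constant. So does their limit $c_*m$. ∎

We now return to $X$. Let $\Xi_t$ consist of $X_t-\rho$ and the memory $\omega_{t/w^2}$, and put $m_w(y)=m(y/w)$. If $|G|\le f$ and $f$ is supported in $[-r,r]$ with $r\ge w$, then scaling gives
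$$|\mathbb E_\xi G(\Xi_t)|\lesssim\frac{\|f\|_1}{t^{1/2}}\ \text{ for all }\xi,\qquad\Big|\mathbb E_\xi G(\Xi_t)-\frac{\Pi_w(G)}{t^{1/2}}\Big|\lesssim\frac{r^2\|f\|_1}{t^{3/2}}\ \text{ if }|x|\le r. \tag{3.7}$$
Here $\Pi_w$ has first marginal proportional to $m_w$. For $w=0$, set $\Xi=X-\rho$ and $m_0=\sigma^{-2}$. Then (3.7) follows from the explicit transition density of OBM, formula (3.1) in Brutsche and Rohde (2025).

## 4. Proof of Proposition 1.2

We construct a pilot estimator that works for all $d\in[0,1/2]$, and then refine it in each regime. All stochastic orders are uniform in the parameters and are understood on $\{L\ge\eta\}$.

### 4.1. The pilot estimator locates $d$ up to $1/n$ and $\rho$ up to $1/\sqrt n$

Let $V_k=n(X_{k/n}-X_{(k-1)/n})^2$. A *candidate* is a pair $q=(j,r)$ with $1\le j\le n$, $r\in n^{-1/2}\mathbb Z$ and $\operatorname{dist}(r,\mathcal R)\le1$. Put $f^q_k=\sigma^2(X_{(k-j)/n}-r)$, and let $\tilde q=(\tilde\jmath,\tilde\rho)$ minimize $\sum_{k=1}^n(V_k-f^q_k)^2$.

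**Lemma 4.1.** $|\tilde\jmath-nd|+\sqrt n\,|\tilde\rho-\rho|=O_{\mathbb P}(1)$.

*Proof.* Let $q^\circ=(j^\circ,\rho^\circ)$, where $j^\circ=\lfloor nd\rfloor+1$ and $\rho^\circ$ is a grid point nearest to $\rho$. Write $N(q,q')=\#\{k\le n:f^q_k\ne f^{q'}_k\}$.

*Prediction error.* Put $\bar V_k=\mathbb E[V_k\mid\mathcal F_{(k-1)/n}]$. The martingale differences $e_k=V_k-\bar V_k$ have uniformly bounded conditional exponential moments of a small order, and $f^q$ is predictable. An exponential supermartingale and a union bound show that, with probability tending to one,
$$2\sum_ke_k(f^q_k-f^{q^\circ}_k)\le\tfrac14\sum_k(f^q_k-f^{q^\circ}_k)^2+C\log n\quad\text{for all }q.$$
Lemma 2.1(a) gives $\mathbb E\sum_k(\bar V_k-f_k^{q^\circ})^2\lesssim\sqrt n$. Comparing the criterion at $\tilde q$ and $q^\circ$ therefore yields
$$N(\tilde q,q^\circ)=O_{\mathbb P}(\sqrt n). \tag{4.1}$$

*Identification of the lag.* Fix $M\in\mathbb N$ and put $N_M(q)=\#\{M<k\le n:f^q_k\ne f^q_{k-M}\}$. Let $q=(j,r)$ and $q'=(j',r')$ with $j'\ge j+M$. For $k\ge j+M$, both $f^{q'}_k$ and $f^q_{k-M}$ are measurable with respect to $\mathcal G_k=\mathcal F_{(k-j-M)/n}$. By Lemma 2.1(b),
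$$p_k:=\mathbb P(f^q_k\ne f^q_{k-M}\mid\mathcal G_k)\le1-c_0.$$
As the $f^q_k$ take only two values,
$$\mathbb P(f^q_k\ne f^{q'}_k\mid\mathcal G_k)\ge p_k\wedge(1-p_k)\ge c_0p_k.$$

A sum $S$ of adapted indicators with compensator $\bar S$ satisfies $\bar S/2-x\le S\le2\bar S+x$ with probability at least $1-2e^{-x}$. Apply this to each residue class of $k$ modulo $M$, with $x=4\log n$. The indices $k<j+M$ contribute at most $M$ to $N_M(q)$. With probability tending to one, all such pairs therefore satisfy
$$N(q,q')\ge cN_M(q)-CM\log n.$$
Also $N_M(\tilde q)\ge N_M(q^\circ)-2N(\tilde q,q^\circ)$. Whichever lag is larger, $|\tilde\jmath-j^\circ|\ge M$ thus implies
$$N(\tilde q,q^\circ)\ge cN_M(q^\circ)-CM\log n.$$

For $q=q^\circ$, we have $p_k\ge c_0$ whenever $|X_{(k-j^\circ-M)/n}-\rho^\circ|<c_0\sqrt{M/n}$. By Lemma 2.1(c),
$$N_M(q^\circ)\ge\sqrt n\,\big(c\sqrt M\,L-O_{\mathbb P}(1)\big),$$
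with a remainder bound independent of $M$. For large $M$, this is incompatible with (4.1), except on an event of arbitrarily small probability.

*Identification of the level.* If $|\tilde\jmath-j^\circ|<M$, then $N((\tilde\jmath,\rho^\circ),q^\circ)$ is at most $M$ times the number of observed crossings of $\rho^\circ$. So $N(\tilde q,(\tilde\jmath,\rho^\circ))=O_{\mathbb P}(\sqrt n)$. This quantity counts the observations between $\tilde\rho$ and $\rho^\circ$ up to time $1-\tilde\jmath/n$. Lemma 2.1(c), applied on either side of $\rho^\circ$, completes the proof. ∎

We use the estimator of Section 4.2 if $\tilde\jmath\le\log n$, and that of Section 4.3 otherwise. By Lemma 4.1, this selects the correct regime with probability tending to one.

### 4.2. Short delays

Let $d=w^2$ be short and $\bar w=w+1/n$. For the analysis, translate space so that $\rho=0$. Define
$$F_n(x)=\frac1n\#\{1\le k\le n:X_{k/n}\le x\},\qquad M_w(x)=\int_0^xm_w(y)\,dy.$$

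**Lemma 4.2.** *There is a random variable $\Lambda\ge0$ with $\mathbb E\Lambda\lesssim1$ such that $\mathcal E(x)=F_n(x)-F_n(0)-\Lambda M_w(x)$ satisfies*
$$\mathbb E\sup_{|x|\le r}|\mathcal E(x)|\lesssim\Delta(r):=(r/n)^{1/2}+r^{3/2}\qquad\text{for all }r\ge\bar w.$$

*Proof.* Put
$$\Lambda(r)=\frac{F_n(r)-F_n(-r)}{M_w(r)-M_w(-r)}.$$
By (3.7), $\mathbb E\Lambda(r)\lesssim1$. For an interval $I\subset(-r,r]$ with $|I|\ge1/n$, let $f=\mathbf 1_I-\theta\mathbf 1_{(-r,r]}$, where $\theta$ is chosen so that $\int fm_w=0$. Then $|f|\le1$ and $\|f\|_1\lesssim|I|$.

We bound a fourth moment by successive conditioning, in the manner of Darling and Kac (1957). Let $P_j$ be the transition operator of $\Xi$ over time $j/n$. Set $a_0=b_0=1$ and
$$a_j=C|I|(j/n)^{-1/2},\qquad b_j=C|I|\min\{(j/n)^{-1/2},\,r^2(j/n)^{-3/2}\}.$$
Then $\sum_{j\le n}a_j\lesssim n|I|$ and $\sum_jb_j\lesssim1+nr^2$. For $|G|\le|f|$, (3.7) gives three bounds:

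- $|P_jG|\le a_j$ everywhere;
- on $\{|x|\le r\}$, $P_jG$ differs by at most $b_j$ from a constant of modulus at most $a_j$;
- on $\{|x|\le r\}$, $|P_jf|\le b_j$.

Consequently, for $j_1\ge1$ and $j_2,j_3,j_4\ge0$,
$$\big|P_{j_1}\big(fP_{j_2}(fP_{j_3}(fP_{j_4}f))\big)\big|\le a_{j_1}(b_{j_2}a_{j_3}+a_{j_2}b_{j_3})b_{j_4}.$$
Summation yields
$$\Big\|\int f\,dF_n\Big\|_{L^4}\lesssim(|I|/n)^{1/2}(1+\sqrt n\,r).$$

Partition $(-r,r]$ dyadically, down to intervals of length in $[1/n,2/n)$. The expected maximum of $|\int f\,dF_n|$ over the $2^i$ intervals of generation $i$ is $\lesssim2^{i/4}2^{-i/2}\Delta(r)$, which is summable. Inside the smallest intervals, monotonicity of $F_n$ and $M_w$ leaves an additional error $C\Lambda(r)/n$. Hence
$$\mathbb E\sup_{|x|\le r}|F_n(x)-F_n(0)-\Lambda(r)M_w(x)|\lesssim\Delta(r).$$
In particular, $\mathbb E|\Lambda(r')-\Lambda(r)|\lesssim\Delta(r)/r=(nr)^{-1/2}+r^{1/2}$ for $r/2\le r'\le r$. Take $\Lambda=\Lambda(n^{-1/2})$. Summing over the dyadic scales between $r$ and $n^{-1/2}$ gives $\mathbb E|\Lambda(r)-\Lambda|\lesssim\Delta(r)/r$, and the claim follows. ∎

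Comparing Lemmas 4.2 and 2.1(c) on $(0,a/\sqrt n]$ for large $a$ shows that $1/\Lambda=O_{\mathbb P}(1)$.

**The estimator.** For $s\in(\beta^{-2},\alpha^{-2})$, Proposition 3.3 gives
$$M_w(x)-sx\le Cw-c|x|. \tag{4.2}$$
Thus $M^*(s)=\max_y(M_1(y)-sy)$ is finite, and $\sup_x(M_w(x)-sx)=wM^*(s)$ for all $w\ge0$.

Fix equidistant points $s_1<s_2<s_3$ in $(\beta^{-2},\alpha^{-2})$. Then
$$\kappa_*:=M^*(s_1)-2M^*(s_2)+M^*(s_3)>0.$$
Indeed, a maximizer $y$ for $s_2$ satisfies $m(y)=s_2$, since $m$ is continuous. It therefore cannot be a maximizer for $s_1$ or $s_3$. The constant $\kappa_*$ depends only on known quantities.

With $H=(\log n/n)^{1/2}$, define
$$\hat\Lambda=\frac{2\beta^2}H\big(F_n(\tilde\rho+H)-F_n(\tilde\rho+H/2)\big),\qquad T_i=\sup_{|x-\tilde\rho|\le H}\Big(\frac{F_n(x)}{\hat\Lambda}-s_ix\Big),$$
and
$$\hat w=\frac{T_1-2T_2+T_3}{\kappa_*},\qquad\hat d_n=\hat w^2,\qquad\hat\rho_n=\frac{T_1-T_3-\hat w\,(M^*(s_1)-M^*(s_3))}{s_3-s_1}.$$
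If $\hat\Lambda=0$, the estimators are defined arbitrarily.

**Its error.** By Lemma 4.1, we may assume $|\tilde\rho|\le H/4$. Since $H^2\ge w^2(\log n)^3$, Lemma 4.2 and the tail bound on $m$ give $\hat\Lambda-\Lambda=O_{\mathbb P}(H^{1/2})$.

Put $\varepsilon=(\bar w/n)^{1/2}$. Then $\varepsilon\le\bar w$ and $\bar wH^{1/2}\lesssim\varepsilon$. Moreover,
$$\sum_{i\ge0:\ 2^i\bar w\le4H}\frac{\Delta(2^i\bar w)}{2^{3i/4}\varepsilon+2^i\bar wH^{1/2}}\lesssim1.$$
Lemma 4.2 therefore gives, simultaneously for all $|x|\le2H$,
$$\Big|\frac{F_n(x)-F_n(0)}{\hat\Lambda}-M_w(x)\Big|\le O_{\mathbb P}(1)\Big[\varepsilon\Big(1+\frac{|x|}{\bar w}\Big)^{3/4}+H^{1/2}|x|\Big].$$
By (4.2), only points with $|x|=O_{\mathbb P}(\bar w)$ can improve on $x=0$ in the supremum defining $T_i$. At these points, the error above is $O_{\mathbb P}(\varepsilon)$. In the original coordinates, this reads
$$T_i=\frac{F_n(\rho)}{\hat\Lambda}-s_i\rho+wM^*(s_i)+O_{\mathbb P}(\varepsilon).$$
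Hence $\hat w-w$ and $\hat\rho_n-\rho$ are $O_{\mathbb P}(\varepsilon)$, and $\hat d_n-d=O_{\mathbb P}(\bar w\varepsilon)$. Since $\varepsilon\asymp s_n(d)$ and $\bar w\varepsilon\asymp r_n(d)$, the short case is proved.

### 4.3. Long delays

By Lemma 4.1, choose $K\in\mathbb N$ so that $|\tilde\jmath-nd|\le K$ and $\sqrt n|\tilde\rho-\rho|\le K$, except with probability $\epsilon/2$. At most $(2K+1)^2$ candidates satisfy these inequalities. As in Le Cam's discretization argument, it suffices to analyze the refinement for one deterministic candidate $(j,\rho_0)$ among them. Constants may now depend on $K$.

Put $j_*=j+K+2$ and $z_l=\sqrt n(X_{l/n}-\rho_0)$. The unknown local parameter is
$$\theta=(r,u)=\big(\sqrt n(\rho-\rho_0),\ j_*-nd\big)\in\Theta=[-K,K]\times[2,2K+2].$$
We use the times at which the path is close to the level but was not close one delay earlier:
$$\mathcal I=\{0\le l\le n-j_*:\ |z_l|\le1,\ |z_{l-j}|\ge\log n\}.$$
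With $\Phi$ the standard normal distribution function, define
$$G(z,\varsigma;\theta)=\alpha^2+(\beta^2-\alpha^2)\int_{u-1}^u\Phi\Big(\frac{z-r}{\varsigma\sqrt v}\Big)dv,\qquad G_l(\theta)=G\big(z_l,\sigma(z_{l-j});\theta\big).$$
Let $\hat\theta=(\hat r,\hat u)$ minimize $\sum_{l\in\mathcal I}(V_{l+j_*}-G_l(\theta'))^2$ over $\theta'\in\Theta$. Set $\hat\rho_n=\rho_0+\hat r/\sqrt n$ and $\hat d_n=(j_*-\hat u)/n$. We must show that $\hat\theta-\theta=O_{\mathbb P}(n^{-1/4})$.

**The noise.** Let $B_l$ be the event that the volatility equals $\sigma(z_{l-j})$ throughout $[l/n,(l+u)/n]$. It belongs to $\mathcal F_{l/n}$, since $nd\ge u$. The oscillation of $X$ over intervals of length $C/n$ is $O_{\mathbb P}(\sqrt{\log n/n})$. So $B_l$ holds for all $l\in\mathcal I$ with probability tending to one, and we may include it in the definition of $\mathcal I$ for the analysis.

For $l\in\mathcal I$,
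$$\bar V_{l+j_*}=n\int_{(l+u-1)/n}^{(l+u)/n}\sigma^2(X_t-\rho)\,dt,\qquad\mathbb E[\bar V_{l+j_*}\mid\mathcal F_{l/n}]=G_l(\theta).$$
The residual $U_l=V_{l+j_*}-G_l(\theta)$ is therefore the sum of two terms. One is the martingale difference $e_{l+j_*}$. The other is bounded, $\mathcal F_{(l+2K+2)/n}$-measurable and centered given $\mathcal F_{l/n}$. For bounded $\mathcal F_{l/n}$-measurable weights $\lambda_l$, orthogonality gives
$$\mathbb E\Big(\sum_{l\in\mathcal I}\lambda_lU_l\Big)^2\lesssim\mathbb E\,\#\mathcal I\lesssim\sqrt n.$$
The derivatives of $G_l$ are bounded on $\Theta$, so Sobolev embedding yields
$$\sup_{\theta'\in\Theta}\Big|\sum_{l\in\mathcal I}U_l\nabla G_l(\theta')\Big|=O_{\mathbb P}(n^{1/4}). \tag{4.3}$$

**The design.** By Lemma 2.1(c), with probability arbitrarily close to one there are at least $\sqrt n$ indices $l\le n/2$ with $|z_l|\le K'$, if $K'$ is large. By (G), each is followed, with conditional probability bounded below, by a value $z_{l+1}$ in any fixed subinterval of $[-1,1]$.

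By (G) and Lemma 2.1(a), the expected number of indices with $|z_l|\le1$ and $|z_{l-j}|<\log n$ is
$$\lesssim(nd)^{-1/2}\sqrt n\log n=o(\sqrt n).$$
Thus every cell of a fixed finite partition of $[-1,1]$ into intervals contains at least $c\sqrt n$ of the points $z_l$, $l\in\mathcal I$, with probability arbitrarily close to one.

**Identifiability.** The function $(G(\cdot,\varsigma;\theta)-\alpha^2)/(\beta^2-\alpha^2)$ is an analytic distribution function with mean $r$ and variance $\varsigma^2(u-1/2)$. Hence neither a difference $G(\cdot,\varsigma;\theta')-G(\cdot,\varsigma;\theta)$ with $\theta'\ne\theta$, nor a directional derivative in $\theta$, vanishes identically. Each has only finitely many zeros in $[-1,1]$. The closure in $C([-1,1])$ of the family
$$z\mapsto\min_{\varsigma\in\{\alpha,\beta\}}\frac{|G(z,\varsigma;\theta')-G(z,\varsigma;\theta)|}{|\theta'-\theta|},\qquad\theta'\ne\theta,$$
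is therefore compact and does not contain zero. For a sufficiently fine fixed partition, each member is at least $c>0$ on one cell. It follows that
$$\sum_{l\in\mathcal I}(G_l(\theta')-G_l(\theta))^2\ge c\sqrt n\,|\theta'-\theta|^2\quad\text{for all }\theta'\in\Theta.$$

The definition of $\hat\theta$ and (4.3) now give $c\sqrt n\,|\hat\theta-\theta|^2\le|\hat\theta-\theta|\,O_{\mathbb P}(n^{1/4})$. This completes the proof of Proposition 1.2. ∎

## 5. Proof of Proposition 1.3

Set $\rho=0$. For finite measures, write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over decompositions of both measures and does not increase under measurable maps.

We use an inequality of Kabanov, Liptser and Shiryaev (1986); see also Jacod and Shiryaev (2003, Section V.4). Let $P,Q$ be laws of a finite sequence with the same initial value, and let $P_k,Q_k$ be the conditional laws of its $k$-th term given the past. Then, with a universal constant,
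$$\|P-Q\|^2\le C\,\mathbb E_P\sum_k\mathsf H^2(P_k,Q_k). \tag{5.1}$$

For the killed density, putting $z=2xy/v$ gives
$$v\,\partial_v\log k(x,y;v)=-\frac12+\frac{(y-x)^2}{2v}-\frac z{e^z-1}.$$
Since $k$ is dominated by the Gaussian density, it follows that
$$\mathsf H^2\big(k(x,\cdot\,;v),k(x,\cdot\,;v')\big)\lesssim\log^2(v/v'). \tag{5.2}$$

### 5.1. Short delays

Reveal the memory at each sampling time. This can only increase total variation, and it makes the observations Markovian.

Let $d=w^2$, $d'=d/\lambda^2$ with $\lambda\in[1,2]$, and $t=1/(nd)\ge(\log n)^2$. Measure positions in units of $w$. The transition kernel for the delay $d'$ is then
$$Q_\lambda((x,\omega),\cdot)=\text{the law of }(Y_{\lambda^2t}/\lambda,\ \omega_{\lambda^2t})\text{ under }\mathbb P_{(\lambda x,\omega)}.$$
The kernel for the delay $d$ is $Q_1$.

**Lemma 5.1.** *For large $t$, $\lambda\in[1,2]$ and $\xi=(x,\omega)$ with $x\ne0$,*
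$$\mathsf H^2\big(Q_1(\xi,\cdot),Q_\lambda(\xi,\cdot)\big)\lesssim(\log\lambda)^2\Big[\frac{e^{-cx^2/t}}{\sqrt t}+\frac1{1+x^2}+\mathbf 1\{\omega\not\equiv\operatorname{sgn}x\}\Big]+e^{-ct}.$$

*Proof.* Put $\tau=\lambda^2t$. On $\{\zeta>\tau\}$, the final memory is constant and the rescaled position has density $k(x,y;\sigma(x)^2(t-\delta/\lambda^2))$. This does not depend on $\lambda$ if $\omega\equiv\operatorname{sgn}x$. Otherwise, (5.2) applies.

On $\{\zeta<\tau\}$, let $a=\zeta$ and apply (3.4) from the state $o=(0,\omega^{\operatorname{sgn}x,a})$. This gives
$$a+g+s+b=\tau.$$
Denote the memory at the last zero by $\omega'$. If $s>t/4$, then some interval $[i,i+t/8]$ with integer $i\le4t$ is busy. By Lemma 3.1, this has probability $\lesssim e^{-ct}$. It remains to treat $s\le t/4$.

*Choice of coordinates.* Fix $K_0\ge2$ such that $u_{o,j}(g)\ge cg^{-1/2}$ for $g\ge K_0$. Write $(\ell_1,\ell_2,\ell_3)=(a,g,b)$ and
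$$I=\{i:\ell_i>K_0\},\qquad S=\sum_i(\ell_i-K_0)_+=\tau-s-\sum_i\ell_i\wedge K_0.$$
For $t\ge12K_0$, we have $S\ge\tau/2$, so $I\ne\emptyset$. We use the following coordinates:

- the set $I$, and the lengths $\ell_i$ for $i\notin I$;
- the proportions $(\ell_i-K_0)/S$ for $i\in I$;
- the type $j$ of the last renewal, the pair $(s,\omega')$, and $y=Y_\tau/\lambda$.

Both $o$ and the final state are functions of these coordinates that do not involve $\lambda$. By (3.4), the coordinates have the subdensity
$$F_\lambda=S^{|I|-1}\ p_{(\lambda x,\omega)}(a)\ u(g)\ \lambda\,h\big(\lambda y,v_{\omega',\operatorname{sgn}y}(b)\big),$$
where $u(g)=u_{o,j}(g)$ for $g>0$ and $u(0)=1$. The factor $S^{|I|-1}$ is the Jacobian. The reference measure is built from Lebesgue measures, the atom at $g=0$ and the measures $\mu_o,\mu_j$. It does not depend on $\lambda$.

*The score.* Let $D=\lambda\partial_\lambda$ at fixed coordinates, and put $q=\tau/S=1+O((1+s)/t)$. Then $D\log S=2q$ and $D\ell_i=2q(\ell_i-K_0)_+$. Define
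$$A=\frac{\lambda^2x^2}{v_{\omega,\operatorname{sgn}x}(a)},\qquad B=\frac{\lambda^2y^2}{v_{\omega',\operatorname{sgn}y}(b)},\qquad E=\frac{1+s}t+\sum_{i=1}^3\frac1{1+\ell_i}.$$
By (3.2) and Lemma 3.2, the four factors of $F_\lambda$ have logarithmic derivatives
$$\begin{aligned}
2q(|I|-1)&=4+O(E),\\
1-A+q(A-3)\frac{(a-K_0)_+}{a-\delta}&=-2+O((1+A)E),\\
2q\,(g-K_0)_+\frac{u'(g)}{u(g)}&=-1+O(E),\\
2-B+q(B-3)\frac{(b-K_0)_+}{b-\delta'}&=-1+O((1+B)E).
\end{aligned}$$
Here $\delta'=\delta(\omega',\operatorname{sgn}y)$, and terms with a vanishing positive part are read as zero. The constants cancel, leaving
$$|D\log F_\lambda|\lesssim(1+A+B)E.$$

*Its second moment.* Given the other variables and the sign of $y$, the variable $B$ is $\chi^2_2$-distributed. Integrating out $y$ thus only leaves a factor $\lesssim b^{-1/2}$. Also,
$$(1+A)^2p_{(\lambda x,\omega)}(a)\lesssim h(x,2\beta^2a).$$
The term $(1+a)^{-2}$ in $E^2$, and the whole region $a\le1$, therefore contribute at most
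$$C\int h(x,2\beta^2a)(1+a)^{-2}da\lesssim(1+x^2)^{-1}.$$

For $a>1$, the state $o$ is one of $o_\pm$. Hence $s$ is integrated against a measure dominated by $\mu_-+\mu_+$, and $g$ against one dominated by a multiple of $U(dg)=\delta_0(dg)+(1+g)^{-1/2}dg$. For $r=\tau-s-a\in(0,4t]$, splitting at $r/2$ gives
$$\int_{[0,r)}\frac{U(dg)}{\sqrt{r-g}}\Big[\frac1{t^2}+\frac1{(1+g)^2}+\frac1{(1+r-g)^2}\Big]\lesssim r^{-1/2}.$$
Integrate in $a$ using (3.1), and then integrate $(1+s)^2$ using Lemma 3.1. The result is $\lesssim t^{-1/2}e^{-cx^2/t}$. Finally,
$$\int\big(\sqrt{F_\lambda}-\sqrt{F_1}\big)^2\le\tfrac14(\log\lambda)^2\sup_{1\le\lambda'\le2}\int(D\log F_{\lambda'})^2F_{\lambda'},$$
which proves the lemma. ∎

By Proposition 3.3, $Y_{kt}$ has density $\lesssim(kt)^{-1/2}$ for $k\ge1$. Moreover,
$$\mathbb P(\omega_{kt}\not\equiv\operatorname{sgn}Y_{kt})\le\mathbb P(Y\text{ has a zero in }[kt-1,kt])\lesssim\mathbb Ee^{-cY_{kt-1}^2}\lesssim(kt)^{-1/2}.$$
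Thus the bracket in Lemma 5.1 has expectation $\lesssim(kt)^{-1/2}$ at $\xi_{kt}$. At the initial state, it is $\lesssim t^{-1/2}+w^2$. The sum over all steps is $\lesssim\sqrt{n/t}=nw$. By (5.1),
$$\|P^n_d-P^n_{d'}\|^2\lesssim nw(\log\lambda)^2+ne^{-c(\log n)^2}.$$
Since $\log\lambda\lesssim(d-d')/d$, part (a) follows.

### 5.2. Long delays

Fix an integer $J>2/(1-\gamma)$ and put $\vartheta=d'-d$.

**Construction of the time change.** Let $\Gamma$ be a smooth $1$-periodic function that equals $-i$ near $-i/(J+1)$, for $i=0,\dots,J$. Put
$$G_0(t)=\Gamma(nt),\qquad R(t)=G_0(t-d)+1-G_0(t).$$
Because $nd\in\mathbb Z+\frac1{J+1}$, the functions $G_0(t)$ and $R(t-id)$, $0\le i<J$, vanish near every grid point $t=k/n$.

Call $l$ *active* if $X$ has a zero in $[l/n,(l+1)/n]$. Take a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-1,2]$ and is supported in $[-2,3]$. Set
$$\psi(t)=1-\prod_{l\text{ active}}\big(1-\phi(nt-l)\big),\qquad\Psi_i(t)=\prod_{j=1}^i\psi(t-jd).$$
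Then $\psi(t)=1$ if $X$ has a zero within $1/n$ of $t$, and $\psi(t)=0$ if it has none within $3/n$. Define
$$G(t)=G_0(t)+\sum_{i=1}^J\Psi_i(t)\,R(t-(i-1)d),\qquad\varphi(t)=t+\vartheta G(t).$$

We have $|G^{(i)}|\lesssim n^i$ for $i=0,1,2$, and $G$ vanishes near the grid. For large $n$, the map $\varphi$ is therefore an increasing diffeomorphism of each sampling interval onto itself, and is the identity near the endpoints. In particular, $X$ and $\tilde X=X\circ\varphi$ have the same observations and the same active indices. Since $nd\ge4$, the restriction of $\varphi$ to a sampling interval is determined by the activity of earlier intervals. Finally, shifting the summation index shows that
$$G(t)=G(t-d)+1\qquad\text{if }\psi(t-d)=1\text{ and }\Psi_{J+1}(t)=0. \tag{5.3}$$

**The time change restores the delay $d$.** Let $X$ have delay $d'$. On a sampling interval, and conditionally on the past, $\tilde X$ is a Gaussian martingale with variance rate $\varphi'(t)\sigma^2(X_{\varphi(t)-d'})$. Wherever $\Psi_{J+1}(t)=0$, this rate equals
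$$\varphi'(t)\,\sigma^2(\tilde X_{t-d}). \tag{5.4}$$
Indeed, if $\psi(t-d)=1$, then (5.3) gives $\varphi(t)-d'=\varphi(t-d)$. If $\psi(t-d)<1$, then $X$ has constant sign within $1/n$ of $t-d$. Both $\varphi(t)-d'$ and $\varphi(t-d)$ lie in that neighborhood, since $\vartheta=o(1/n)$.

If $\Psi_{J+1}$ does not vanish on a given sampling interval, then $X$ has zeros in $J+1$ deterministic intervals of length $7/n$, spaced $d$ apart. By (G) and the exponential martingale inequality, each of the last $J$ contains a zero with probability $\lesssim(nd)^{-1/2}$, given the past up to $d/2$ before it. Hence
$$\mathbb P(\Psi_{J+1}\not\equiv0\text{ on }[0,1])\lesssim n(nd)^{-J/2}=o(1). \tag{5.5}$$

For each sampling interval, reveal the endpoint, the sign path and whether a zero occurs. Let $P$ be the law of these data under the delay $d$. Let $Q$ be the law obtained by using the variance rate (5.4) on every interval. This rate is a function of the previously revealed data. The law of the data of $\tilde X$ under $d'$ agrees with $Q$ on $\{\Psi_{J+1}\equiv0\}$. By (5.5),
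$$\|P^n_d-P^n_{d'}\|\le\|P-Q\|+o(1).$$

**The cost of one sampling interval.** Rescale the interval to $[0,1]$ and space by $\sqrt n$, and put $\varepsilon=n\vartheta$. We compare Gaussian martingales $Z$ and $\tilde Z$, both started at $x$, with variance rates $a(t)\in[\alpha^2,\beta^2]$ and $\varphi'(t)a(t)$. In these units,
$$|\varphi'-1|+|\varphi''|\lesssim\varepsilon,\qquad\varphi'(0)=\varphi'(1)=1,\qquad\int_0^1\varphi'=1.$$

If no zero occurs, the data reduce to the endpoint. Its subdensities are $k(x,\cdot\,;\int a)$ and $k(x,\cdot\,;\int\varphi'a)$. They coincide if $a$ is constant. Otherwise, their squared Hellinger distance is $\lesssim\varepsilon^2$ by (5.2).

For paths with a zero, put $\hat Z=\tilde Z/\sqrt{\varphi'}$. This process has the same signs, zeros and endpoints as $\tilde Z$, and
$$d\hat Z_t=\sqrt{a(t)}\,dW_t-\frac{\varphi''(t)}{2\varphi'(t)}\,\hat Z_t\,dt.$$
By Girsanov's theorem, its law has a density $\mathcal L$ with respect to that of $Z$. Under either law, $\|\log\mathcal L\|_{L^4}\lesssim\varepsilon(1+x^2)$, and a zero occurs with probability $\lesssim e^{-cx^2}$. Since $(\sqrt{\mathcal L}-1)^2\le(1+\mathcal L)(\log\mathcal L)^2$, the Cauchy–Schwarz inequality gives
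$$\mathbb E\big[(\sqrt{\mathcal L}-1)^2;\ Z\text{ has a zero}\big]\lesssim\varepsilon^2e^{-cx^2}.$$

Altogether,
$$\mathsf H^2(P_k,Q_k)\lesssim n^2\vartheta^2\Big[e^{-cnX^2_{(k-1)/n}}+\mathbf 1\big\{X\text{ has a zero in }\big[\tfrac{k-1}n-d,\tfrac kn-d\big]\big\}\Big].$$
By Lemma 2.1(a), the expected sum of the brackets is $\lesssim\sqrt n$. Inequality (5.1) yields $\|P-Q\|\lesssim n^{5/4}\vartheta$, which proves part (b). ∎
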